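# A dimension-free and handicap-free interior-point algorithm for weighted linear complementarity problems with nonnegative data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present a full-step interior-point algorithm for the weighted linear complementarity problem $s=Mx+q$, $xs=\omega$ with a positive weight vector and an entrywise nonnegative matrix $M$. The matrix need not be symmetric or sufficient. For $q>0$, we prove that every iteration, including the first, squares a relative error measure. Relative accuracy $\varepsilon$ is therefore reached within $\lceil\log_2(R\ln(4/\varepsilon))\rceil$ iterations, where $R$ is the largest ratio $x_i^0s_i^0/\omega_i$ at an explicit starting point. The bound depends on the data only through $R$. A randomized implementation needs a number of arithmetic operations that is linear in the number of nonzero data, up to a factor polylogarithmic in $nR/\varepsilon$. For $q\ge0$, a case that includes matrix scaling, $O(\log(2\chi/\varepsilon))$ iterations suffice if some solution has all $x_i$ in $[1/\chi,\chi]$. The sign condition is sharp: for every fixed rational $\gamma\in(0,1/10]$, approximating a solution with $q=-\gamma e$ and $\omega=e$ is PPAD-hard.

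**Keywords:** interior-point algorithm; weighted linear complementarity problem; nonnegative matrix; global quadratic convergence; matrix scaling

**Mathematics Subject Classification:** 90C33, 90C51, 65H10

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for nonnegative vectors $x$ and $s=Mx+q$ whose componentwise product is a prescribed weight $\omega$. The case $\omega=0$ is the linear complementarity problem (LCP). Potra [1] introduced the WLCP as a model for equilibrium problems such as the Fisher market. He later extended its theory [2] to sufficient matrices, that is, to the $P_*(\kappa)$-matrices of Kojima et al. [3]. The least admissible $\kappa$ is called the handicap.

Interior-point algorithms (IPAs) for the WLCP have been developed within this matrix class. Zhang, Chi, Zhang and Yang [4] proposed a predictor-corrector IPA for $\omega>0$, which uses Darvay's direction [5] and starts from a point with $x^0s^0\ge\omega$. Apart from a logarithm, the bound they state is proportional to $(1+4\kappa)\sqrt n\,\max(x^0s^0)/\min\omega$, although their reported iteration counts hardly grow with $n$. A related algorithm is analyzed in [6]. For the LCP, Ma, Végh and Vladu [7] reduced the dependence on the handicap to its square root, and E.-Nagy and Végh [8] replaced the handicap by its best value under rescaling. All these bounds contain a power of $n$ and a power of a handicap, and all assume sufficiency. One may ask whether positive weights admit a tractable class of their own, on which both factors disappear.

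We show that the problems with $M\ge0$ and $q\ge0$ form such a class. Their LCP has the solution $x=0$, so the whole difficulty comes from the weight. Their matrices are in general not sufficient, as $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ shows. The class contains matrix scaling [9], the Choo–Siow matching equilibrium [10], and the quadratic vector equation of random matrix theory on the imaginary axis [11].

The usual method for these problems is fixed-point iteration [9, 12], which may need a number of steps polynomial in the magnitude of the data. Faster methods exploit symmetry of $M$. Knight and Ruiz [13] use a safeguarded Newton method. Cohen et al. [14] and Allen-Zhu et al. [15] use box-constrained second-order steps. For scaling factors in $[1/\chi,\chi]$, the step bound of [14] is essentially the product of $\log\chi$ and $\log(1/\varepsilon)$. Matrix scaling can also be solved in almost-linear time by flow algorithms [16]. For scaling a symmetric M-matrix, which reduces to our class, Vladu [17] obtained an IPA with $\widetilde O(n^{1/3})$ iterations.

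In this paper we require that both $(x,s)$ and its reflection $(\omega/s,\omega/x)$ be feasible, and we apply Newton's method to the resulting system. For $M\ge0$ and $\omega>0$ we prove the following.

1. If $q>0$, every iteration squares the error (Lemma 4). No barrier parameter, damping or line search is used. At most $\lceil\log_2(R\ln(4/\varepsilon))\rceil$ iterations are needed, where $R=\max(x^0s^0/\omega)$ (Theorem 5).
2. If $q>0$, a randomized implementation runs in nearly linear time, whether or not $M$ is symmetric (Theorem 7).
3. If $q\ge0$ and a solution with entries in $[1/\chi,\chi]$ exists, $O(\log(2\chi/\varepsilon))$ iterations suffice (Theorem 9). For matrix scaling, the product of logarithms in [14] becomes a sum, and each step is one unconstrained linear system. For scaling symmetric M-matrices, the factor $n^{1/3}$ of [17] disappears.
4. If $q$ may be slightly negative, the problem is PPAD-hard, even for sparse and well-scaled instances (Theorem 11).

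Two ingredients are known. Composing an order-reversing equation with itself was used by Ferrante and Levy [18] to pass from a matrix equation to a Riccati equation. Monotone convergence of Newton's method for concave order-preserving maps is classical [19], but it gives no global rate. The closest rate theorem known to us is that of Etessami, Stewart and Yannakakis [20], who showed that Newton's method gains one bit per step on probabilistic polynomial systems. To our knowledge, the squaring law and its proof through the second inequality of Lemma 1 are new.

Sect. 2 describes the algorithm. Sect. 3 contains its analysis and the hardness result. Sect. 4 gives examples, and Sect. 5 concludes.

We write $e$ for the vector of ones. Products, quotients, minima and inequalities of vectors are componentwise, and scalar functions act componentwise. The largest component of $v$ is $\max v$. The Euclidean and infinity norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

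## 2. A reflected Newton IPA for nonnegative WLCP

In this section, we rewrite the problem as a fixed-point equation for an order-preserving map and derive the search directions.

### 2.1. The reflected system and search directions

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega>0$, the WLCP is

$$
\begin{bmatrix}-Mx+s\\ xs\end{bmatrix}=\begin{bmatrix}q\\ \omega\end{bmatrix},\qquad x,s\ge0. \tag{2.1}
$$

For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a pair $x>0$, $s=Mx+q>0$ with $\|xs/\omega-e\|_\infty\le\varepsilon$. It satisfies $\|xs-\omega\|\le\varepsilon\|\omega\|$, so it also meets the stopping rule of [4] after rescaling $\varepsilon$.

We assume $M\ge0$ throughout, and $q>0$ up to and including Theorem 7. For $x\ge0$, define

$$
G(x)=\frac{\omega}{Mx+q},\qquad F(x)=G(G(x)),
$$

and put

$$
x^0=\frac{\omega}{q},\qquad s^0=Mx^0+q,\qquad R=\max\frac{x^0s^0}{\omega}=\max\frac{s^0}{q}. \tag{2.2}
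$$

The map $G$ reverses the order and $F$ preserves it. The values of both maps are positive and at most $x^0$. By Brouwer's theorem, $G$ has a fixed point $x^*$. With $s^*=Mx^*+q$, it solves (2.1).

A solution of (2.1) coincides with its reflection $(\omega/s,\omega/x)$. It therefore satisfies

$$
-Mx+s=q,\qquad x=\frac{\omega}{M(\omega/s)+q}. \tag{2.3}
$$

Eliminating $s$ gives $x=F(x)$. Lemma 3 will show that (2.3) has no other positive solution.

For a given $x>0$, we use the notation

$$
s=Mx+q,\qquad \hat x=\frac{\omega}{s},\qquad \hat s=M\hat x+q,\qquad f=\frac{\omega}{\hat s}=F(x). \tag{2.4}
$$

Newton's method for (2.3) gives the search directions from

$$
\begin{bmatrix}-M\Delta x+\Delta s\\[1mm] \Delta x-\dfrac{f}{\hat s}\,M\!\left(\dfrac{\hat x}{s}\,\Delta s\right)\end{bmatrix}
=\begin{bmatrix}0\\ f-x\end{bmatrix}. \tag{2.5}
$$

Let

$$
B=F'(x)=\operatorname{diag}(f/\hat s)\,M\operatorname{diag}(\hat x/s)\,M\ge0,\qquad T(z)=f+B(z-x).
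$$

Thus $T$ is the tangent map of $F$ at $x$. System (2.5) says that $x^+=x+\Delta x$ satisfies $x^+=T(x^+)$.

### 2.2. The reflection step and Newton step

Each iteration computes the vectors (2.4) and takes a full step along (2.5). The iterates will stay in the set

$$
\mathcal N=\{x>0: F(x)\le x\},
$$

which contains $x^0$. This set takes the place of a neighborhood of the central path. For the analysis we use the proximity measures

$$
\delta(x)=\left\|e-\frac{x^*}{x}\right\|_\infty,\qquad \rho(x)=\max\frac{x}{x^*}.
$$

The algorithm does not evaluate them.

> **Algorithm 1.** A reflected Newton IPA for nonnegative WLCP
>
> **Input:** $M\ge0$, $q>0$, $\omega>0$ and $\varepsilon\in(0,1)$.
>
> Set $x:=\omega/q$ and $s:=Mx+q$.
>
> **while** $\|xs/\omega-e\|_\infty>\varepsilon$ **do**
>
> - (reflection step) Set $\hat x:=\omega/s$, $\hat s:=M\hat x+q$ and $f:=\omega/\hat s$.
> - (Newton step) Solve (2.5), and set $x:=x+\Delta x$, $s:=s+\Delta s$.
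>
> **end**

## 3. Analysis of the IPA for nonnegative WLCP

We first show that Algorithm 1 is well defined. We then prove the squaring law and derive the complexity bounds. The last subsection treats negative data.

### 3.1. Feasibility of algorithm

The analysis rests on two inequalities for the tangent map. The first says that $F$ is concave. The second says that $y\mapsto e/F(e/y)$ is concave too.

**Lemma 1.** Let $x>0$, and let $T$ be the tangent map of $F$ at $x$. Then $T(0)\ge f/R$, and for every $y>0$,

$$
F(y)\le T(y),\qquad \frac{f^2}{F(y)}\le T\!\left(\frac{x^2}{y}\right). \tag{3.1}
$$

*Proof.* Define the affine maps

$$
E(a)=\frac{M(xa)+q}{s},\qquad \hat E(b)=\frac{M(\hat xb)+q}{\hat s}.
$$

Each component of $E(a)$ is a convex combination of $a_1,\dots,a_n$ and the number $1$, with coefficients independent of $a$. The same holds for $\hat E$. Both maps therefore preserve the order and fix $e$. By convexity of $t\mapsto1/t$,

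$$
\frac{e}{E(a)}\le E\!\left(\frac ea\right),\qquad \frac{e}{\hat E(b)}\le \hat E\!\left(\frac eb\right)\qquad(a,b>0). \tag{3.2}
$$

Put $a=y/x$. Then $My+q=sE(a)$, so $G(y)=\hat x/E(a)$ and

$$
F(y)=\frac{f}{\hat E\big(e/E(a)\big)}. \tag{3.3}
$$

Substituting the definition of $B$ shows that, for all $z\in\mathbb R^n$,

$$
T(z)=f\,\hat E\big(E(z/x)\big). \tag{3.4}
$$

Apply the second inequality of (3.2) with $b=e/E(a)$. By (3.3) and (3.4), it gives $F(y)\le f\hat E(E(a))=T(y)$. The first inequality of (3.2) gives

$$
\frac{f^2}{F(y)}=f\,\hat E\big(e/E(a)\big)\le f\,\hat E\big(E(e/a)\big)=T(x^2/y).
$$

Finally, $\hat x\le x^0$ implies $\hat s\le s^0\le Rq$. Hence $T(0)\ge fq/\hat s\ge f/R$. ∎

**Lemma 2.** Let $x\in\mathcal N$. Then (2.5) has a unique solution, and the following hold.

1. Every $z\in\mathbb R^n$ with $T(z)\le z$ satisfies $x^+\le z$.
2. Every fixed point $y$ of $F$ satisfies $y\le x^+\le x$.
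3. $x^+\in\mathcal N$.

*Proof.* We have $B\ge0$ and $Bx=f-T(0)<x$. So the spectral radius of $B$ is less than one, and $(I-B)^{-1}=\sum_{j\ge0}B^j\ge0$. Thus $T$ has a unique fixed point $x^+$, and

$$
z-x^+=(I-B)^{-1}\big(z-T(z)\big)\qquad(z\in\mathbb R^n). \tag{3.5}
$$

This proves part 1. The choice $z=x$ gives $x^+\le x$.

If $y=F(y)$, then $y\le T(y)$ by (3.1), and (3.5) gives $y\le x^+$. In particular, $x^+\ge x^*>0$. Another use of (3.1) yields $F(x^+)\le T(x^+)=x^+$. ∎

Hence all iterates are strictly feasible. The next lemma relates the error to the quantity in the stopping test.

**Lemma 3.** The map $F$ has exactly one fixed point, and (2.1) has exactly one solution. For $x\in\mathcal N$ and $s=Mx+q$,

$$
\frac{\omega}{s}\le x^*\le x,\qquad \rho(x)=\frac1{1-\delta(x)},\qquad \rho(x)\le\max\frac{xs}{\omega}\le\rho(x)^2. \tag{3.6}
$$

In particular, $xs\ge\omega$. If $\delta(x)\le\varepsilon/4$, then $(x,s)$ is an $\varepsilon$-solution.

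*Proof.* Every fixed point of $F$ lies in $\mathcal N$. By Lemma 2, any two fixed points bound each other and are therefore equal.

For $x\in\mathcal N$, Lemma 2 gives $x\ge x^*$, and so $\omega/s=G(x)\le x^*$. This proves the first two relations in (3.6) and the lower bound in the third. Since $q\ge0$ and $\rho(x)\ge1$, the inequality $x\le\rho(x)x^*$ implies $s\le\rho(x)s^*$. This proves the upper bound.

The last claim follows from $(1-\varepsilon/4)^2(1+\varepsilon)\ge(1-\varepsilon/2)(1+\varepsilon)\ge1$. ∎

### 3.2. Convergence of algorithm

The following estimate holds on all of $\mathcal N$, however far $x$ is from the solution.

**Lemma 4.** For every $x\in\mathcal N$,

$$
\delta(x^+)\le\delta(x)^2.
$$

*Proof.* Put $\rho=\rho(x)$ and $\theta=1/(2\rho-1)$. Let

$$
g(t)=(1+\theta)t-\theta t^2.
$$

Since $1+\theta=2\rho\theta$, we have $g'(t)=2\theta(\rho-t)$. Thus $g$ is increasing on $(-\infty,\rho]$, and $g(\rho)=\theta\rho^2$. Consider the vector

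$$
z=x^*\,g\!\left(\frac{x}{x^*}\right)=(1+\theta)x-\theta\,\frac{x^2}{x^*}.
$$

The map $T$ is affine, and the coefficients $1+\theta$ and $-\theta$ sum to one. We apply the second inequality of (3.1) with $y=x^*=F(x^*)$ and obtain

$$
T(z)=(1+\theta)f-\theta\,T\!\left(\frac{x^2}{x^*}\right)
\le(1+\theta)f-\theta\,\frac{f^2}{x^*}
=x^*\,g\!\left(\frac{f}{x^*}\right).
$$

Because $f\le x\le\rho x^*$, the last vector is at most $x^*g(x/x^*)=z$. Part 1 of Lemma 2 now gives

$$
x^+\le z\le g(\rho)\,x^*=\frac{\rho^2}{2\rho-1}\,x^*.
$$

Since $x^+\in\mathcal N$, it follows from (3.6) that

$$
\delta(x^+)\le1-\frac{2\rho-1}{\rho^2}=\left(1-\frac1\rho\right)^2=\delta(x)^2.\qquad∎
$$

*Remark.* The proofs of Lemmas 2 and 4 use only $B\ge0$, $T(0)>0$, the inequalities (3.1), and a fixed point. So the squaring law holds for every differentiable order-preserving self-map $F$ of the positive orthant that has a fixed point, is bounded below by a positive vector, and is concave together with $y\mapsto e/F(e/y)$.

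### 3.3. Complexity bound

**Theorem 5.** Let $M\ge0$, $q>0$ and $\omega>0$. The iterates of Algorithm 1 satisfy

$$
\delta(x^k)\le\left(1-\frac1{\rho(x^0)}\right)^{2^k},\qquad \rho(x^0)\le R.
$$

The algorithm returns an $\varepsilon$-solution after at most

$$
\left\lceil\log_2\rho(x^0)+\log_2\ln\frac4\varepsilon\right\rceil\le\left\lceil\log_2R+\log_2\ln\frac4\varepsilon\right\rceil
$$

iterations.

*Proof.* The first two inequalities follow from Lemmas 2–4. They give $\delta(x^k)\le\exp(-2^k/\rho(x^0))$, which is at most $\varepsilon/4$ when $2^k\ge\rho(x^0)\ln(4/\varepsilon)$. Now apply Lemma 3. ∎

An inexact Newton step may leave $\mathcal N$. A slight inflation brings it back.

**Lemma 6.** Let $y\in\mathcal N$, $0<\eta\le1$ and $\sigma=\eta/(4R)$. If $|\tilde y-y|\le\sigma y$, then

$$
z=\min\{(1+\eta)\tilde y,\;x^0\}
$$

belongs to $\mathcal N$, and $\delta(z)\le\delta(y)+2\eta$.

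*Proof.* Put $\lambda=(1+\eta)(1+\sigma)$, so that $z\le\lambda y$. Let $T$ be the tangent map at $y$. By Lemma 1 and $F(y)\le y$,

$$
F(z)\le F(\lambda y)\le\lambda F(y)-(\lambda-1)T(0)\le\left(\lambda-\frac\eta R\right)y.
$$

Moreover, $\lambda-\eta/R=\lambda-4\sigma\le(1+\eta)(1-\sigma)$. Hence $F(z)\le(1+\eta)\tilde y$. Since also $F(z)\le x^0$, we get $z\in\mathcal N$.

Finally, $1-\delta(z)\ge(1-\delta(y))/\lambda$ and $1/\lambda\ge1-\eta-\sigma\ge1-2\eta$. ∎

We use the following known result. Suppose that $N\ge0$ has order $n'$, has $\nu'$ nonzero entries, and has row sums at most $1-1/R$. Given $r$ and $\beta\in(0,1)$, a vector $y$ with $\|(I-N)y-r\|\le\beta\|r\|$ can be computed in an expected number of $(\nu'+n')\log^{O(1)}(2n'R/\beta)$ arithmetic operations. This is [21, Theorem 2], used with the solver of [22]. The condition parameter there may be taken as $n'R$, and a failed run can be detected from its residual and repeated.

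**Theorem 7.** Let $M\ge0$, $q>0$ and $\omega>0$, and let $\nu$ be $n$ plus the number of nonzero entries of $M$. A randomized implementation of Algorithm 1 finds an $\varepsilon$-solution with $x\in\mathcal N$ in an expected number of

$$
\nu\,\log^{O(1)}(2nR/\varepsilon)
$$

arithmetic operations. For rational data, an $\varepsilon$-solution can also be found deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof.* Put $k=\lceil\log_2(R\ln(8/\varepsilon))\rceil$ and $\eta=2^{-k}\varepsilon/16$. Perform $k$ iterations. In each one, compute $x^+$ with componentwise relative error at most $\sigma=\eta/(4R)$, and apply Lemma 6. The iterates stay in $\mathcal N$ and below $x^0$. Their errors satisfy $\delta_{j+1}\le\delta_j^2+2\eta$. Since $\delta_j<1$, induction gives

$$
\delta_j\le\delta_0^{2^j}+2(2^j-1)\eta.
$$

Thus $\delta_k\le\varepsilon/4$, and Lemma 3 applies.

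It remains to compute $x^+$. Put $a=x^+/x$ and $b=(Mx^++q)/s$. By (3.4), the Newton system is

$$
a=\frac fx\,\hat E(b),\qquad b=E(a). \tag{3.7}
$$

This is a system $(I-N)y=r$ of order $2n$, with $N\ge0$, with $O(\nu)$ nonzero entries, and with $0\le r\le e$.

We have $f\le x$. Also $x,\hat x\le x^0$, so $s,\hat s\le Rq$. Therefore the row sums of $N$ are at most $1-1/R$, and $\|(I-N)^{-1}\|_\infty\le R$. Furthermore, $a\ge x^*/x^0\ge e/R$. A relative residual $\beta=\sigma/(R^2\sqrt{2n})$ thus gives relative error at most $\sigma$ in every component of $a$. The quoted result proves the first claim.

For the second claim, solve (3.7) exactly and round $x^+$ to $O(\log(1/\sigma))$ significant bits. The iterates lie between $x^0/R$ and $x^0$, so their encoding lengths remain polynomial. ∎

We now allow $q\ge0$. In this case (2.1) may have no solution or many solutions. For $\tau>0$, let $x_\tau$ be the solution of the problem with $q$ replaced by $q+\tau\omega>0$.

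**Lemma 8.** Let $q\ge0$, and suppose that (2.1) has a solution with $e/\chi\le x^*\le\chi e$. Then $x_\tau\le\chi x^*$ for every $\tau>0$.

*Proof.* Let $G_\tau$ and $F_\tau$ be the maps of the perturbed problem, so that

$$
\frac{e}{G_\tau(x)}=\frac{Mx+q}{\omega}+\tau e.
$$

For $\lambda\ge1$ we have $M(\lambda x^*)+q\le\lambda s^*$ and $M(x^*/\lambda)+q\ge s^*/\lambda$. Since $\chi\ge1$ and $x^*\le\chi e$,

$$
\frac{e}{G_\tau(\chi x^*)}\le\frac{\chi e}{x^*}+\tau e\le\frac{\chi(1+\tau)e}{x^*}.
$$

Thus $G_\tau(\chi x^*)\ge x^*/(\chi(1+\tau))$. Applying $G_\tau$ again and using $\chi x^*\ge e$, we obtain

$$
\frac{e}{F_\tau(\chi x^*)}\ge\frac{e}{\chi(1+\tau)x^*}+\tau e\ge\left(\frac1{1+\tau}+\tau\right)\frac{e}{\chi x^*}\ge\frac{e}{\chi x^*}.
$$

So $F_\tau(\chi x^*)\le\chi x^*$. Lemma 3 for the perturbed problem gives the claim. ∎

**Theorem 9.** Let $M\ge0$, $q\ge0$ and $\omega>0$. Suppose that (2.1) has a solution with $e/\chi\le x^*\le\chi e$. Without knowledge of $\chi$, an $\varepsilon$-solution can be found with a total of

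$$
O\big(\log(2\chi/\varepsilon)\big)
$$

iterations of Algorithm 1. It can also be found in an expected number of $\nu\log^{O(1)}(2n\chi/\varepsilon)$ arithmetic operations.

*Proof.* Put $\alpha=\max\{1,\|Me/\omega\|_\infty\}$. From $Me\le\chi Mx^*\le\chi\omega/x^*\le\chi^2\omega$ we get $\alpha\le\chi^2$.

Let $\tau_0=\varepsilon/(2\alpha)$ and $\tau_{j+1}=\tau_j^2$. For $j=0,1,\dots$, run Algorithm 1 with $q+\tau_j\omega$ in place of $q$. Stop as soon as its output $x$ gives an $\varepsilon$-solution of the original problem.

Consider a run with parameter $\tau$. Its output satisfies

$$
\omega\le x(Mx+q+\tau\omega)\le(1+\varepsilon)\omega.
$$

By (3.6) and Lemma 8, $x\le(1+\varepsilon)x_\tau\le2\chi^2e$. Consequently,

$$
(1-2\tau\chi^2)e\le\frac{x(Mx+q)}{\omega}\le(1+\varepsilon)e.
$$

The run therefore succeeds if $\tau\le\varepsilon/(2\chi^2)$. It follows that the last parameter used is at least $(\varepsilon/(2\chi^2))^2$.

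In run $j$, the quantity (2.2) is at most $1+\alpha/\tau_j^2\le\tau_j^{-3}$. By Theorem 5, this run takes $O(\log(1/\tau_j))$ iterations. The numbers $\log(1/\tau_j)$ double from one run to the next, so their sum is $O(\log(2\chi/\varepsilon))$. Using Theorem 7 in each run gives the operation count. ∎

*Remark.* The hypothesis of Theorem 9 holds whenever $q_i+M_{ii}>0$ for all $i$. Indeed, the $i$th entry of $x_\tau$ is then at most $\omega_i/q_i$ or at most $\sqrt{\omega_i/M_{ii}}$. Every accumulation point as $\tau\to0$ is a solution, and $x^*=\omega/(Mx^*+q)$ bounds it from below. In this case $\chi$ is bounded by a polynomial in $n$, the nonzero data and their reciprocals.

### 3.4. Sharpness of the sign condition

A negative $q$, however small, allows errors to be amplified. Fix a rational $\gamma\in(0,1/10]$, and put $c=1+2\gamma/3$. For $y\ge0$, let $h(y)$ be the unique positive root $x$ of

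$$
x\left(\frac\gamma3x+cy-\gamma\right)=1. \tag{3.8}
$$

The function $h$ is smooth, positive and strictly decreasing. We write $h^j$ for its $j$th iterate.

**Lemma 10.** There is an integer $K\ge1$, depending only on $\gamma$, with the following properties.

1. $h^{2K}$ maps $[0,0.9]$ into $(0.36,0.39)$, and it maps $[1.1,\infty)$ into $(2.6,2.7)$.
2. $h^{2K+1}$ maps $[0,0.9]$ into $(2.6,2.7)$, and it maps $[1.1,\infty)$ into $(0.36,0.39)$.

Moreover, all iterates of a point of $[0.18,5.4]$ lie in $[1/7,7]$.

*Proof.* The only fixed point of $h$ is $1$, and $h'(1)=-c/(1+\gamma/3)<-1$.

Suppose that $x=h(y)$, $y=h(x)$ and $x\ne y$. Subtracting the two instances of (3.8) gives $x+y=3$, and substituting back gives $xy=1/(1+\gamma/3)$. Conversely, these two equations imply both instances of (3.8). So $h$ has exactly one cycle $\{L,H\}$ of length two. For $\gamma\le1/10$, it satisfies $0.36<L<0.39$ and $2.6<H<2.7$.

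The map $h^2$ is increasing and bounded, and its fixed points are $L$, $1$ and $H$. Also $h^2(0)>0$ and $(h^2)'(1)>1$. Hence $h^2(y)-y$ has the signs $+,-,+,-$ on the four intervals determined by these points. Orbits of $h^2$ therefore converge to $L$ from $[0,1)$ and to $H$ from $(1,\infty)$. By monotonicity and boundedness, the convergence is uniform on $[0,0.9]$ and on $[1.1,\infty)$. Since $h$ exchanges $L$ and $H$, parts 1 and 2 hold for large $K$.

The sign pattern also shows that $h^2$ maps $[0.18,5.4]$ into itself. The left side of (3.8) exceeds $1$ at $(x,y)=(7,0.18)$, and it is less than $1$ at $(1/7,5.4)$. So $h$ maps this interval into $[1/7,7]$. ∎

We reduce from Pure-Circuit, which Deligkas, Fearnley, Hollender and Melissourgos [23] proved PPAD-complete. An instance consists of nodes and gates, and each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold.

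- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$. It is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 11.** For every rational $\gamma\in(0,1/10]$ there is an $\varepsilon>0$ such that finding an $\varepsilon$-solution of (2.1) is PPAD-hard for

$$
M\ge0,\qquad q=-\gamma e,\qquad \omega=e.
$$

This remains true when $M$ has diagonal entries $\gamma/3$, all entries at most $3$, and at most three nonzero entries per row, and when solutions exist and all have $x\in[1/7,7]^n$.

*Proof.* Every equation $x_is_i=1$ will have the form (3.8), with $y$ a nonnegative linear combination of other variables. A *chain* of length $j$ with input $y$ is a sequence of $j$ such equations. The first has input $y$, and each later one has the preceding variable as input. In an exact solution, the last variable equals $h^j(y)$.

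Each circuit node $u$ is represented by the last variable $x_u$ of a chain. For a NOR gate with inputs $u,v$, use a chain of length $2K+1$ with input $(x_u+x_v)/2$. For a PURIFY gate with input $u$, use two chains of length $2K$, with inputs $x_u/2$ and $2x_u$. The size of the problem is linear in that of the circuit, and $M$ has the stated form.

A solution exists by Brouwer's theorem on $[0,h(0)]^n$. By Lemma 10 and monotonicity, the last variable of every chain lies in $(0.36,2.7)$ in any solution. All chain inputs then lie in $[0.18,5.4]$, so all variables lie in $[1/7,7]$.

In an $\varepsilon$-solution, the right side of (3.8) is replaced by some $w\in[1-\varepsilon,1+\varepsilon]$. By the quadratic formula, the positive root is Lipschitz in $(y,w)$ on $[0,\infty)\times[1/2,3/2]$, with a constant depending only on $\gamma$. Chains have length at most $2K+1$. We can therefore choose $\varepsilon$, depending only on $\gamma$, so that the last variable of each chain is within $0.01$ of $h^j(y)$, where $y$ is the actual input of that chain.

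Assign to node $u$ the value $0$ if $x_u\le0.4$, the value $1$ if $x_u\ge2.5$, and $\bot$ otherwise. We check the gates using Lemma 10.

For a NOR gate, the chain input is at most $0.4$ if both inputs are $0$. It is at least $1.25$ if some input is $1$. In both cases the output is correct.

For a PURIFY gate, both chain inputs are at most $0.8$ if the input is $0$. Both are at least $1.25$ if the input is $1$. In every case $x_u/2\le0.9$ or $2x_u\ge1.1$, so some output is in $\{0,1\}$. Thus the assignment solves the circuit. ∎

If $q=-\gamma e$ is replaced by $q=0$ in these instances, the bounds in the last remark make $\chi$ a constant depending on $\gamma$. Theorem 9 then solves them in $O(\log(2/\varepsilon))$ iterations and nearly linear time.

## 4. Examples

The examples in this section are worked out exactly. We report no computer experiments.

**Example 1.** Let $n=1$, $M=\omega=1$ and $0<q\le1$. Then $F$ is a Möbius map with fixed points $x^*=(\sqrt{q^2+4}-q)/2$ and $-1/x^*$. Put

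$$
\lambda=F'(x^*)=(x^*)^4,\qquad \zeta=\frac{x-x^*}{x+1/x^*}.
$$

In the coordinate $\zeta$, the map $F$ is $\zeta\mapsto\lambda\zeta$, and a direct calculation shows that the Newton step is $\zeta\mapsto\lambda\zeta^2$. Since $\zeta_0=\lambda$, we get

$$
\zeta_k=\lambda^{2^{k+1}-1}.
$$

So $k$ iterations of Algorithm 1 give the same point as $2^{k+1}-2$ applications of $F$. For $q=1$, the first iterates are $1$, $5/8$ and $233/377$.

We have $xs-1=\zeta\,(x+1/x^*)^2\ge4\zeta$, $\ln(1/\lambda)\le2q$ and $\rho(x^0)\le2/q$. Termination therefore requires

$$
k\ge\log_2\rho(x^0)+\log_2\ln(4/\varepsilon)-3.
$$

The first iteration bound of Theorem 5 is thus attained up to an additive constant.

**Example 2.** Given $A\ge0$ and positive vectors $r$ and $c$, matrix scaling asks for positive diagonal matrices $D_1,D_2$ such that $D_1AD_2$ has row sums $r$ and column sums $c$. This is (2.1) with

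$$
M=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad q=0,\qquad \omega=\begin{bmatrix}r\\c\end{bmatrix}.
$$

On each block, $F_\tau$ is one regularized sweep of Sinkhorn's iteration. For any symmetric $M$, multiplying the two block rows of (3.7) by $x^2\hat s/f$ and $\omega$ gives a symmetric diagonally dominant system.

Suppose that an exact scaling exists with factors in $[1/\chi,\chi]$. By Theorem 9, $O(\log(2\chi/\varepsilon))$ such systems give all row and column sums to relative accuracy $\varepsilon$. The comparison with [14] concerns the number and the kind of steps. We do not claim a better total running time than [14–16].

The iteration bound remains valid when $A^T$ is replaced by a different nonnegative matrix, provided a solution in the same range exists. This case arises when row sums count payments net of pair-specific taxes and column sums include the taxes.

**Example 3.** The quadratic vector equation $-e/m=ze+Sm$ with $S\ge0$ becomes $v(Sv+\eta e)=e$ for $z=\mathrm i\eta$ and $m=\mathrm iv$, where $\eta>0$. Here $R=1+\|S\|_\infty/\eta^2$. Algorithm 1 needs at most

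$$
\left\lceil\log_2\!\left(1+\frac{\|S\|_\infty}{\eta^2}\right)+\log_2\ln\frac4\varepsilon\right\rceil
$$

iterations, for every $n$ and without symmetry of $S$. By Example 1, the plain fixed-point iteration can need $\Omega(\eta^{-1}\log(1/\varepsilon))$ steps.

**Example 4.** Exchanging $x_i$ and $s_i$ on a set of indices leaves the products unchanged. The iteration bounds therefore apply to any problem for which a nonnegative principal pivot transform of $(M,q)$ is given. If $M$ is a nonsingular M-matrix and $q\le0$, then $(M^{-1},-M^{-1}q)$ is such a transform.

In particular, consider $x(Mx)=e$ for a symmetric positive definite M-matrix with eigenvalues in $[1,\Lambda]$. The minimizer $x^*$ of $\frac12x^TMx-\sum_i\ln x_i$ is a solution. It satisfies

$$
\|x^*\|^2\le(x^*)^TMx^*=n,\qquad 1\le M_{ii}(x_i^*)^2\le\Lambda(x_i^*)^2.
$$

Thus both $x^*$ and $s^*=e/x^*$ have entries in $[1/\chi,\chi]$ with $\chi=\sqrt{n\Lambda}$. Theorem 9 gives $O(\log(2n\Lambda/\varepsilon))$ iterations, each requiring a constant number of linear systems. The bound of [17] for this scaling problem is $\widetilde O(n^{1/3})$. That paper also treats the LCP with arbitrary $q$, which our result does not cover.

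## 5. Conclusions

For WLCPs with $M\ge0$, $q>0$ and $\omega>0$, Newton's method on the reflected system squares the error at every step from an explicit starting point. The iteration bound has no factor depending on the dimension or the handicap, and the starting ratio $R$ enters only through its logarithm. Solvable problems with $q\ge0$ need a number of iterations logarithmic in the range of a solution and in the accuracy. An arbitrarily small fixed negative $q$ already makes the problem PPAD-hard.

These results do not improve the known bounds for general $P_*(\kappa)$-matrices, and they do not analyze the algorithm or the test problems of [4]. We also leave open whether the squaring law holds for cone-preserving maps on the semidefinite cone. The proof of Lemma 4 does not carry over, because the quadratic $g$ is not operator monotone.

## References

1. F. A. Potra, Weighted complementarity problems—a new paradigm for computing equilibria, *SIAM J. Optim.*, **22** (2012), 1634–1654.
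2. F. A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, **64** (2016), 467–488.
3. M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Springer, 1991.
4. L. Zhang, X. Chi, S. Zhang, Y. Yang, A predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, *AIMS Math.*, **8** (2023), 9212–9229.
5. Z. Darvay, New interior point algorithms in linear programming, *Adv. Model. Optim.*, **5** (2003), 51–92.
6. X. Chi, Y. Yang, J.-S. Chen, Complexity analysis of a predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, *J. Ind. Manag. Optim.*, **21** (2025), 731–750.
7. H. Ma, L. A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
8. M. E.-Nagy, L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.
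9. R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Statist.*, **35** (1964), 876–879.
10. E. Choo, A. Siow, Who marries whom and why, *J. Polit. Econ.*, **114** (2006), 175–201.
11. O. Ajanki, L. Erdős, T. Krüger, Quadratic vector equations on complex upper half-plane, *Mem. Amer. Math. Soc.*, **261** (2019).
12. J. W. Helton, R. Rashid Far, R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, *Int. Math. Res. Not.*, 2007, rnm086.
13. P. A. Knight, D. Ruiz, A fast algorithm for matrix balancing, *IMA J. Numer. Anal.*, **33** (2013), 1029–1047.
14. M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, In: *Proc. FOCS*, 2017.
15. Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson, Much faster algorithms for matrix scaling, In: *Proc. FOCS*, 2017.
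16. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, In: *Proc. FOCS*, 2022.
17. A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, In: *Proc. STOC*, 2025.
18. A. Ferrante, B. C. Levy, Hermitian solutions of the equation $X=Q+NX^{-1}N^*$, *Linear Algebra Appl.*, **247** (1996), 359–373.
19. J. M. Ortega, W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, 1970.
20. K. Etessami, A. Stewart, M. Yannakakis, Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars, In: *Proc. STOC*, 2012.
21. A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, In: *Proc. SODA*, 2019. arXiv:1810.02348.
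22. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, In: *Proc. FOCS*, 2018.
23. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos, Pure-Circuit: strong inapproximability for PPAD, In: *Proc. FOCS*, 2022.
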